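\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\EAE}{\mathsf{EAE}}
\newcommand{\ECE}{\mathsf{ECE}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator*{\E}{\mathbf{E}}

\title{Omniprediction and Multigroup Fairness:\\ An Exponential Separation and Sharp Bounds on Bias}
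\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

An omnipredictor \cite{omni} is one predictor whose best responses compete with a benchmark class under many losses at once. Casacuberta, Gopalan, Kanade, Reingold, Stavropoulos and Tankala \cite{source} recently showed that this guarantee does not imply multigroup fairness: an omnipredictor can miss the mean of the label by $1/4$. Their example becomes Bayes optimal once its two outputs are renamed, so it does not tell us whether fairness ever makes an omnipredictor more expensive. This leads to a quantitative question:
\begin{center}
{\em How far apart are omniprediction and multigroup fairness?}
\end{center}

We give tight answers for two ways of measuring the gap.
\begin{itemize}
\item \textbf{Omnipredictors are exponentially cheaper to evaluate.} For every class and every distribution, there is a deterministic, perfectly calibrated $\eps$-omnipredictor for all bounded losses that evaluates only $O(\log(1/\eps))$ hypotheses per prediction, out of a fixed list of $O(\eps^{-1/2})$. Both bounds are optimal. The best earlier construction we know combines $\Theta(1/\eps)$ hypotheses. Multiaccuracy and loss outcome indistinguishability can require $\Omega(\eps^{-2})$ evaluations.

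\item \textbf{The bias of an omnipredictor can reach $1/e$, and no more.} Under the hardness assumption of \cite{source}, and when no single point carries much mass, their bias of $1/4$ improves to the optimal value $(\ln 2)/2$. Over all label distributions, for classes containing the constants, the optimal value is $1/e$.
\end{itemize}

\thispagestyle{empty}
\newpage
\setcounter{page}{1}

\section{Introduction}

Let $(\x,\y)$ be drawn from a distribution $\mD$ on $\X\times\{0,1\}$. A decision maker with loss $\ell$ who trusts a predictor $p:\X\to[0,1]$ takes the action that would be best if $\y$ were Bernoulli with mean $p(\x)$. The predictor is an \emph{$(\mL,\mC,\eps)$-omnipredictor} \cite{omni} if, for each $\ell\in\mL$, this policy comes within $\eps$ of the best hypothesis in $\mC$.

Omnipredictors are usually built from \emph{multigroup fairness} notions \cite{hkrr2018}. The first construction used multicalibration \cite{omni}. Later ones use the weaker notion of multiaccuracy together with some form of calibration \cite{lossOI,OKK25,NR26}, and in doing so they achieve a stronger guarantee called \emph{loss outcome indistinguishability} (loss OI).

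Casacuberta et al.\ \cite{source} asked whether fairness is forced. Their main theorem concerns a class $\mC$ of $[-1,1]$-valued hypotheses and labels $\y=f(\x)$, where the Boolean function $f$ is hard for $\mC$ in the sense that
\begin{equation}\label{eq:hard}
\bigl|\E[c(\x)(f(\x)-1/2)]\bigr|\le\eps\qquad\text{for all }c\in\mC.
\end{equation}
It provides an $O(\eps)$-omnipredictor for convex Lipschitz losses whose \emph{expected accuracy error} $\EAE(p)=|\E[p(\x)]-\E[\y]|$ is at least $1/4$. Such a predictor is neither calibrated nor multiaccurate. They also prove that loss OI does force a form of calibrated multiaccuracy, and they suggest that constructions which pass through loss OI may therefore be giving up efficiency.

Their theorem separates two properties of a given predictor. It leaves open whether the two goals differ in cost. Indeed, their predictor equals $1$ where $f=1$ and $1/2$ where $f=0$, and changing the output $1/2$ to $0$ makes it perfectly fair at no expense. The theorem also leaves open whether $1/4$ is the right constant. We therefore ask:

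\begin{center}
{\em Can omnipredictors be much simpler than all multiaccurate predictors?\\ How biased can an omnipredictor be?}
\end{center}

\subsection{Results Overview}

We strengthen the separation of \cite{source} in both respects.

\paragraph{Omnipredictors are exponentially cheaper to evaluate (Sections~\ref{sec:trees} and~\ref{sec:ma}).}
As in the regularity lemma of \cite{TTV09}, we measure the cost of a predictor by the number of calls it makes to hypotheses in $\mC$. A \emph{decision tree over $\mC$} evaluates one hypothesis at each internal node and branches on a yes/no question about the result. Its depth bounds the number of calls per prediction. Let $\mL_b$ be the family of all losses with values in $[0,1]$.

\begin{theorem}\label{thm:main}
Let $0<\eps\le 1/8$.
\begin{enumerate}
\item For every class $\mC$ and distribution $\mD$, there is a perfectly calibrated $(\mL_b,\mC,\eps)$-omnipredictor computed by a deterministic decision tree over $\mC$ of depth at most $11\log_2(1/\eps)+O(1)$, in which $O(\eps^{-1/2})$ distinct hypotheses appear. Both bounds are optimal up to constant factors, even for randomized trees.
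\item There are a class $\mC$ of two-valued hypotheses and a distribution $\mD$ for which every randomized decision tree over $\mC$ that is $(\mC,\eps)$-multiaccurate, or $(\mL_b,\mC,\eps)$-loss OI, has depth $\Omega(\eps^{-2})$.
\end{enumerate}
\end{theorem}

Part 1 is our main contribution. It needs no assumption on $\mC$ or $\mD$, and it also covers the convex Lipschitz losses of \cite{source} (Remark~\ref{rem:lip}). For Boolean classes of finite VC dimension, an approximately calibrated tree of this kind can be learned in polynomial time with $O(\eps^{-1/2})$ calls to an empirical risk minimization (ERM) oracle (Theorem~\ref{thm:learn}). Lower bounds like part 2 are known \cite{CCL18,DLLT23}, and we include a short proof for completeness.

It follows that on some instances a calibrated omnipredictor cannot be made multiaccurate by any post-processing, even one that makes $o(\eps^{-2})$ further calls to $\mC$.

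We now outline the proof of part 1. Every loss reduces to a mixture of cost-sensitive classification problems, indexed by a threshold $\theta\in[0,1]$, and each threshold has its own best classifier $h_\theta$. If the bits $h_\theta(x)$ were monotone in $\theta$, binary search would find where they switch from $1$ to $0$, and that point would be a good prediction. For a general class the bits need not be monotone. We deal with this in three steps.
\begin{enumerate}
\item We run binary search on the unsorted bits anyway, with random pivots. The errors caused by each out-of-order pair offset each other, and their net effect is favorable for both values of the label (Lemma~\ref{lem:search}). The minimax theorem turns this into a randomized tree that serves all thresholds (Lemma~\ref{lem:mix}).
\item We give a deterministic splitting rule under which every two levels halve the amount that any single leaf must still gain in order to match the benchmark (Lemma~\ref{lem:halve}). After $O(\log(1/\eps))$ levels, the leaves of large mass can be left as they are.
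\item We run the randomized search independently in each leaf of small mass. The total payoff concentrates, so the random choices can be fixed (Theorem~\ref{thm:tree}).
\end{enumerate}

\paragraph{Sharp bounds on the bias (Section~\ref{sec:bias}).}
Let $\mL_c$ be the family of convex, $1$-Lipschitz losses. As in \cite{source}, we assume here that $\mC$ contains the constant function $1$.

\begin{theorem}\label{thm:bias}
Let $\mC$ be a class of $[-1,1]$-valued hypotheses with $1\in\mC$.
\begin{enumerate}
\item Let $\y=f(\x)$, where $f$ satisfies \eqref{eq:hard} with $\eps\le1/4$, and suppose each point of $\X$ has mass at most $\tau$. Then some $(\mL_c,\mC,4\eps)$-omnipredictor $p$ has $\EAE(p)\ge \frac{\ln2}{2}-\tau$.
\item Suppose also that $0\in\mC$. Under any distribution, every $(\mL_c,\mC,\alpha)$-omnipredictor $p$ has $\EAE(p)\le \frac1e+\alpha$. Under the distribution of part 1, it has $\EAE(p)\le\frac{\ln 2}{2}+O(\eps+\alpha)$.
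\end{enumerate}
\end{theorem}

Since $(\ln 2)/2>0.346$, part 1 improves on $1/4$ as soon as $\tau\le0.09$. Some dependence on $\tau$ is unavoidable, and the constant $1/e$ is attained (Remark~\ref{rem:tight}). Part 1 comes from a construction that works for any class and any Boolean labeling, and which gives the exact maximum bias for atomless distributions and Boolean classes that contain the constants and are closed under complement (Theorem~\ref{thm:formula}). That construction also shows that mild hardness already yields a biased omnipredictor with zero error (Corollary~\ref{cor:mild}).

\paragraph{Summary.}
Fix a budget of $d$ calls per prediction to a class of Boolean hypotheses. In the worst case, the best achievable omniprediction error is $2^{-\Theta(d)}$, while the best achievable multiaccuracy error is $\Theta(d^{-1/2})$, where the upper bound is from \cite{TTV09}. Thus the inefficiency of loss OI suspected in \cite{source} is real, and at prediction time it is exponential.

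\subsection{Related Work}

The closest construction is that of Gibbs and Tibshirani \cite{GT25}. They reduce omniprediction for proper losses to combining one classifier for each threshold on a grid, which gives a deterministic omnipredictor built from $\Theta(1/\eps)$ hypotheses. We start from the same reduction. They also prove that calibrated multiaccuracy needs polynomially more samples than omniprediction when calibration is measured by expected calibration error. As \cite{source} explains, that separation does not extend to multiaccuracy alone or to loss OI. Sample-optimal omnipredictors are given in \cite{OKK25,GT25,NR26}; we do not optimize the number of samples. Casacuberta et al.\ \cite{imitating} show that agnostic learning and multiaccuracy reduce to each other with $\poly(1/\eps)$ overhead. This is consistent with our gap, which is between $\log(1/\eps)$ and $\eps^{-2}$.

For multiaccuracy, $O(\eps^{-2})$ calls suffice \cite{TTV09}. Chen, Chung and Liao \cite{CCL18} proved a matching black-box lower bound for leakage simulation, and Dwork, Lee, Lin and Tankala \cite{DLLT23} observed that it applies to multiaccurate predictors. Our proof of the lower bound uses an argument of O'Donnell and Servedio \cite{OS07}.

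Several of our tools have older roots. The decomposition of proper losses into threshold losses is due to Schervish \cite{Sch89}; see also \cite{EGJK16,KLST23}. The best classifiers for the various thresholds form the ROC convex hull of Provost and Fawcett \cite{PF01}, and we thin this hull with the classical sandwich algorithm \cite{Rote92}. The Probing reduction \cite{LZ05} resolves disagreements among threshold classifiers by reading and sorting all of their outputs. Random pivots on inconsistent comparisons appear in the QuickSort analyses of \cite{ACN08,AM08}, and Lemma~\ref{lem:search} is in the same spirit. Cl\'emen\c{c}on and Vayatis \cite{CV08} approximate the optimal ROC curve by trees that track the level sets of the Bayes optimal predictor. Those sets are nested, unlike the classifiers we must combine. Finally, fixing a predictor's randomness on cells of small mass is used by Noarov and Roth \cite{NR26}, who handle heavy points by estimating their label means. A heavy leaf of a tree can contain many points, which is why we need Lemma~\ref{lem:halve}.

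\section{Preliminaries}\label{sec:prelim}

The domain $\X$ is a standard Borel space and all functions are measurable. We write $\mu=\E[\y]$ and $\Pr[S]=\Pr[\x\in S]$. A \emph{predictor} maps $\X$ to $[0,1]$. A \emph{hypothesis} maps $\X$ to an action set $\mA$, and $\mC$ is a nonempty class of hypotheses.

\paragraph{Losses and omnipredictors.}
For a loss $\ell:\{0,1\}\times\mA\to\R$ and $v\in[0,1]$, put
\[
\partial\ell(t)=\ell(1,t)-\ell(0,t),\qquad \ell(v,t)=\ell(0,t)+v\,\partial\ell(t).
\]
As in \cite{source}, we consider losses for which $\ell(v,\cdot)$ has a minimizer $k_\ell(v)$ for every $v$. Ties may be broken arbitrarily. The family $\mL_b$ consists of the losses with values in $[0,1]$. The family $\mL_c$ consists of the losses with $\mA=\R$ that are convex and $1$-Lipschitz in the action.

\begin{definition}[\cite{omni}]
A predictor $p$ is an \emph{$(\mL,\mC,\eps)$-omnipredictor} if
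\[
\E[\ell(\y,k_\ell(p(\x)))]\le\E[\ell(\y,c(\x))]+\eps\qquad\text{for all }\ell\in\mL,\ c\in\mC.
\]
We call $p$ a \emph{perfect omnipredictor} for $\mC$ if this holds with $\eps=0$ for all losses and all ways of breaking ties.
\end{definition}

\paragraph{Fairness notions and loss OI.}
The \emph{expected calibration error} of $p$ is $\ECE(p)=\E|\E[\y\mid p(\x)]-p(\x)|$, and $p$ is \emph{perfectly calibrated} if $\ECE(p)=0$. For real-valued hypotheses, $p$ is \emph{$(\mC,\eps)$-multiaccurate} \cite{hkrr2018} if $|\E[c(\x)(\y-p(\x))]|\le\eps$ for all $c\in\mC$. It is \emph{$(\mL,\mC,\eps)$-loss OI} \cite{lossOI} if, for all $\ell\in\mL$ and $c\in\mC$, the mean of $\ell(\y,c(\x))-\ell(\y,k_\ell(p(\x)))$ changes by at most $\eps$ when $\y$ is redrawn with conditional mean $p(\x)$. Equivalently,
\begin{equation}\label{eq:oi}
\Bigl|\E\bigl[(\y-p(\x))\bigl(\partial\ell(c(\x))-\partial\ell(k_\ell(p(\x)))\bigr)\bigr]\Bigr|\le\eps.
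\end{equation}

\paragraph{Tests and trees.}
A \emph{test} is a function $h(x)=\ind{c(x)\in A}$ with $c\in\mC$ and $A\subseteq\mA$. The set $\mH(\mC)$ of tests contains the constants $0$ and $1$. If $\mC$ is Boolean, the only other tests are the hypotheses and their complements. A \emph{decision tree over $\mC$} is a binary tree with tests at its internal nodes and values in $[0,1]$ at its leaves. A \emph{randomized} tree is a distribution over trees, independent of $(\x,\y)$. In that case the expectations above also average over the tree.

\paragraph{Threshold losses.}
For $h:\X\to\{0,1\}$ and $\theta\in[0,1]$, define the \emph{payoff} and the \emph{benchmark payoff} by
\[
U(h,\theta)=\E[h(\x)(\y-\theta)],\qquad V(\theta)=\sup_{h\in\mH(\mC)}U(h,\theta).
\]
Both are nonincreasing and $1$-Lipschitz in $\theta$. They correspond to the loss
\[
\ell_\theta(y,t)=\theta(1-y)|t|+(1-\theta)y|1-t|,
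\]
which lies in $\mL_c$, and in $\mL_b$ when actions are restricted to $[0,1]$. For $\theta\in(0,1)$, $v\ne\theta$ and Boolean $h$,
\begin{equation}\label{eq:threshold}
k_{\ell_\theta}(v)=\ind{v>\theta},\qquad \E[\ell_\theta(\y,h(\x))]=(1-\theta)\mu-U(h,\theta).
\end{equation}
The following form of the standard reduction to thresholds \cite{Sch89,KLST23,GT25} allows arbitrary losses and ties.

\begin{lemma}\label{lem:reduce}
Let $\eta\ge0$, and suppose that $U(\ind{p>\theta},\theta)\ge V(\theta)-\eta$ for all $\theta\in(0,1)$. Then $p$ is an $(\mL_b,\mC,2\eta)$-omnipredictor. If $\eta=0$, then $p$ is a perfect omnipredictor for $\mC$.
\end{lemma}

\begin{proof}
Fix a loss $\ell$. The function $H(v)=\min_t\ell(v,t)$ is concave, and $\sigma(v)=\partial\ell(k_\ell(v))$ is a finite supergradient at each $v\in[0,1]$. Hence $\sigma$ is nonincreasing and $H(v)=H(0)+\int_0^v\sigma$. Write
\[
\sigma(0)-\sigma(v)=\nu_1([0,v))+\nu_2((0,v])
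\]
for finite nonnegative measures $\nu_1$ on $[0,1)$ and $\nu_2$ on $(0,1]$, where $\nu_2$ collects the jumps $\sigma(\theta-)-\sigma(\theta)$. Their total mass is $\Delta=\sigma(0)-\sigma(1)$. Substituting into $\ell(y,k_\ell(v))=H(v)+(y-v)\sigma(v)$ gives
\begin{equation}\label{eq:mixture}
\ell(y,k_\ell(v))=\ell(y,k_\ell(0))-\int(y-\theta)\ind{v>\theta}\,d\nu_1(\theta)-\int(y-\theta)\ind{v\ge\theta}\,d\nu_2(\theta).
\end{equation}
Since $V$ is continuous, a limit from the right extends our assumption to $\theta=0$. Limits from the left give $U(\ind{p\ge\theta},\theta)\ge V(\theta)-\eta$ for all $\theta\in(0,1]$.

Now fix $c\in\mC$ and let $q(\x)=\E[\y\mid c(\x)]$. Conditioning on $c(\x)$ shows that $\E[\ell(\y,c(\x))]\ge\E[\ell(\y,k_\ell(q(\x)))]$. The functions $\ind{q>\theta}$ and $\ind{q\ge\theta}$ are tests, so their payoffs are at most $V(\theta)$. Applying \eqref{eq:mixture} to $p$ and to $q$ and subtracting, we get
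\[
\E[\ell(\y,k_\ell(p(\x)))]\le\E[\ell(\y,c(\x))]+\eta\Delta .
\]
Both claims follow, since $\Delta\le2$ for $\ell\in\mL_b$.
\end{proof}

\section{Omniprediction and Shallow Decision Trees}\label{sec:trees}

This section proves part 1 of Theorem~\ref{thm:main}. Fix an integer $m\ge12$, let $\eta=1/m$, and let $\Theta$ be the grid of thresholds $\theta_j=j/m$ for $0\le j\le m$. We begin by using the sandwich algorithm \cite{Rote92} to select a short list of tests.

\begin{lemma}\label{lem:few}
There is a set $\mH_0\subseteq\mH(\mC)$ of at most $4\eta^{-1/2}+4$ tests, including $0$ and $1$, such that $\max_{h\in\mH_0}U(h,\theta)\ge V(\theta)-2\eta$ for all $\theta\in[0,1]$.
\end{lemma}

\begin{proof}
The payoffs of $h$ depend only on the point $(\E[h(\x)],\E[h(\x)\y])\in[0,1]^2$. At a cost of $\eta$, we may therefore restrict to finitely many tests whose points form an $\eta/2$-net of all such points. Let $h_\theta$ maximize $U(\cdot,\theta)$ among them, and put $\pi(\theta)=\E[h_\theta(\x)]$. Adding the optimality inequalities for two thresholds shows that $\pi$ is nonincreasing. For $a\le\theta\le b$, the inequality $U(h_\theta,a)\le U(h_a,a)$ gives
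\[
U(h_\theta,\theta)-U(h_a,\theta)\le(\theta-a)(\pi(a)-\pi(\theta))\le(b-a)(\pi(a)-\pi(b)).
\]
Starting from $[0,1]$, bisect each interval $[a,b]$ for which the right side exceeds $\eta$. On a bisected interval of length $2^{-i}$, the function $\pi$ drops by more than $\eta2^i$. So there are at most $\min(2^i,2^{-i}/\eta)$ such intervals, and at most $4\eta^{-1/2}$ bisections in all. Let $\mH_0$ consist of $0$, $1$ and the tests $h_a$ at all the endpoints $a$.
\end{proof}

\paragraph{Local payoffs.}
From now on, our trees use only tests in $\mH_0$. For $S\subseteq\X$, let $U_S(h,\theta)=\E[\ind{\x\in S}h(\x)(\y-\theta)]$, and define
\[
V_S(\theta)=\max_{h\in\mH_0}U_S(h,\theta),\qquad B_S(\theta)=\max\{0,U_S(1,\theta)\},\qquad G_S(\theta)=V_S(\theta)-B_S(\theta).
\]
Here $B_S$ is the payoff of the best constant decision on $S$, and $G_S$ is the further \emph{gain} offered by the best test. All three quantities lie in $[0,\Pr[S]]$. For a finite partition $\Pi$ of $S$, let $B_\Pi=\sum_{S'\in\Pi}B_{S'}$. Optimizing separately on each cell can only help, so
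\begin{align}
B_\Pi(\theta)&\ge U_S(g,\theta)\quad\text{for every Boolean $g$ that is constant on each cell,}\label{eq:cellwise}\\
\sum_{S'\in\Pi}V_{S'}(\theta)&\ge V_S(\theta).\label{eq:subadd}
\end{align}
In particular, $B_\Pi\ge B_S$.

If $\Pi$ partitions $\X$, let $p_\Pi$ predict the mean label of each cell (and any value on cells of mass zero). This predictor is perfectly calibrated, and
\begin{equation}\label{eq:leafmeans}
U(\ind{p_\Pi>\theta},\theta)=B_\Pi(\theta).
\end{equation}
Our goal is thus a shallow tree whose leaves form a partition $\Pi$ with $B_\Pi\ge V_\X-O(\eta)$.

\paragraph{Binary search on unsorted bits.}
Let $w$ be a probability vector on $\{0,\dots,m\}$ and let $b_0,\dots,b_m$ be arbitrary bits. The search keeps an interval $I$ of \emph{live} indices, initially $\{0,\dots,m\}$. For the analysis we also keep a vector $z$, initially equal to $b$. If $w(I)=0$, a step does nothing. Otherwise it draws a pivot $i\in I$ with probability $w_i/w(I)$ and reads $b_i$.
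\begin{itemize}
\item If $b_i=1$, it sets $z_j=1$ for all live $j\le i$ and removes these indices from $I$.
\item If $b_i=0$, it sets $z_j=0$ for all live $j\ge i$ and removes these indices from $I$.
\end{itemize}
The search overwrites many bits that it never reads. On average this does no harm, whatever the label is.

\begin{lemma}\label{lem:search}
After $s$ steps, $\E[w(I)]\le(3/4)^s$, and for each $y\in\{0,1\}$,
\[
\E\Bigl[\sum_jw_j(y-\theta_j)z_j\Bigr]\ge\sum_jw_j(y-\theta_j)b_j.
\]
\end{lemma}

\begin{proof}
Consider one step, and condition on a past in which $w(I)>0$. We may draw the pivot as the $\xi$-quantile of $w$ restricted to $I$, with $\xi$ uniform on $(0,1)$. The live weight strictly to its left is at most $\xi w(I)$, and the live weight strictly to its right is at most $(1-\xi)w(I)$. Since $\E[\max(\xi,1-\xi)]=3/4$, the first claim follows.

For the second, note that $z_j=b_j$ for all live $j$. Call a pair $j<i$ of live indices an \emph{inversion} if $b_j=0$ and $b_i=1$. A coordinate of $z$ changes exactly when it forms an inversion with the pivot. For a given inversion, the pivot is $i$ with probability $w_i/w(I)$, and then $z_j$ rises to $1$. The pivot is $j$ with probability $w_j/w(I)$, and then $z_i$ falls to $0$. The expected change in the sum is therefore
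\[
\sum_{\text{inversions }j<i}\frac{w_iw_j}{w(I)}\bigl((y-\theta_j)-(y-\theta_i)\bigr)=\sum_{\text{inversions }j<i}\frac{w_iw_j}{w(I)}(\theta_i-\theta_j)\ge0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mix}
For every $S\subseteq\X$ and integer $s\ge0$, there is a random tree of depth at most $s$ whose leaves induce a partition $\bPi$ of $S$ with
\[
\E[B_{\bPi}(\theta)]\ge V_S(\theta)-(3/4)^s\Pr[S]\qquad\text{for all }\theta\in\Theta.
\]
\end{lemma}

\begin{proof}
Choose $h_j\in\mH_0$ with $U_S(h_j,\theta_j)=V_S(\theta_j)$. Fix $w$, and on input $x$ run $s$ steps of the search on the bits $b_j=h_j(x)$. Once the $s$ uniform variables are fixed, this is a tree of depth at most $s$. Let $\bPi_w$ be the partition of $S$ that it induces.

The final value of $g_j=z_j\ind{j\notin I}$ is determined by the leaf, so \eqref{eq:cellwise} gives $B_{\bPi_w}(\theta_j)\ge U_S(g_j,\theta_j)$. Moreover, for every $x$ and $y$,
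\[
\sum_jw_j(y-\theta_j)g_j\ge\sum_jw_j(y-\theta_j)z_j-w(I).
\]
Apply Lemma~\ref{lem:search} for each $(x,y)$, and integrate over the event $\x\in S$. We obtain
\begin{equation}\label{eq:response}
\E\Bigl[\sum_jw_j\bigl(B_{\bPi_w}(\theta_j)-V_S(\theta_j)\bigr)\Bigr]\ge-(3/4)^s\Pr[S].
\end{equation}
This holds for every $w$, and trees of depth at most $s$ with tests in $\mH_0$ induce only finitely many partitions. The minimax theorem now gives one distribution over trees that works for every $j$.
\end{proof}

\paragraph{Removing the randomness.}
With $S=\X$, Lemma~\ref{lem:mix} reaches our goal on average over a random tree. To fix the random choices, we would like to apply it independently on many cells of small mass. But all available tests may be very unbalanced, in which case every shallow tree has a heavy leaf. The next lemma shows that we can afford to stop at such leaves, even if a large gain is still available there.

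\begin{lemma}\label{lem:halve}
For every integer $r\ge0$, there is a tree of depth at most $2r$ whose leaves form a partition $\Pi$ of $\X$ with
\[
V_\X(\theta)\le\sum_{S\in\Pi}\Bigl(B_S(\theta)+\min\{G_S(\theta),2^{-r}\}\Bigr)\qquad\text{for all }\theta\in\Theta.
\]
\end{lemma}

\begin{proof}
The case $r=0$ holds because $G_\X\le1$. By induction, it suffices to show that for every $S$ and $\gamma>0$, at most two tests induce a partition $\Sigma$ of $S$ such that, on $\Theta$,
\begin{equation}\label{eq:halve}
B_S+\min\{G_S,2\gamma\}\le\sum_{S'\in\Sigma}\bigl(B_{S'}+\min\{G_{S'},\gamma\}\bigr).
\end{equation}
Let $\Theta_S=\{\theta\in\Theta:G_S(\theta)\ge\gamma\}$. If this set is empty, take $\Sigma=\{S\}$. Otherwise, let $\theta^-$ and $\theta^+$ be its smallest and largest elements. Let $h^-,h^+\in\mH_0$ attain $V_S(\theta^-)$ and $V_S(\theta^+)$, and let $\Sigma$ be the partition of $S$ by these two tests. We claim that
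\begin{equation}\label{eq:gain}
B_\Sigma(\theta)\ge B_S(\theta)+\gamma\qquad\text{for all }\theta\in\Theta_S.
\end{equation}
If $B_S(\theta)=0$, this follows from \eqref{eq:cellwise} and
\[
U_S(h^+,\theta)\ge U_S(h^+,\theta^+)=V_S(\theta^+)\ge G_S(\theta^+)\ge\gamma.
\]
Otherwise $B_S(\theta)=U_S(1,\theta)$. The difference $U_S(h^-,\theta)-U_S(1,\theta)=-U_S(1-h^-,\theta)$ is nondecreasing in $\theta$, and at $\theta^-$ it is at least $G_S(\theta^-)\ge\gamma$. So \eqref{eq:cellwise} gives the claim in this case too.

Now fix $\theta\in\Theta$. If $G_{S'}(\theta)\le\gamma$ for all $S'\in\Sigma$, the right side of \eqref{eq:halve} equals $\sum_{S'}V_{S'}(\theta)$. By \eqref{eq:subadd}, this is at least $V_S(\theta)$, which is at least the left side. If instead $G_{S'}(\theta)>\gamma$ for some $S'$, the right side is at least $B_\Sigma(\theta)+\gamma$. For $\theta\in\Theta_S$, this is at least $B_S(\theta)+2\gamma$ by \eqref{eq:gain}. For $\theta\notin\Theta_S$, it is at least $B_S(\theta)+G_S(\theta)$. So \eqref{eq:halve} holds in every case.
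\end{proof}

We can now assemble the tree.

\begin{theorem}\label{thm:tree}
Let $\eps\in(0,1)$ and $m=\lceil12/\eps\rceil$. For every $\mC$ and $\mD$, some deterministic decision tree over $\mC$ of depth at most $11\log_2m+3$, with at most $4\sqrt m+4$ distinct tests, computes a perfectly calibrated $(\mL_b,\mC,\eps)$-omnipredictor.
\end{theorem}

\begin{proof}
Set $r=\lceil4\log_2m\rceil$ and $s=\lceil\log_{4/3}m\rceil$. Then $2^{-r}\le\eta^4$, $(3/4)^s\le\eta$, and $2r+s\le11\log_2m+3$.

Take the tree of Lemma~\ref{lem:halve}. Call a leaf $S$ \emph{heavy} if $\Pr[S]>\eta^3$, and \emph{light} otherwise. There are at most $\eta^{-3}$ heavy leaves, so for $\theta\in\Theta$,
\[
V_\X(\theta)\le\eta+\sum_{S\text{ heavy}}B_S(\theta)+\sum_{S\text{ light}}V_S(\theta).
\]
Below each light leaf, attach an independent random tree of depth at most $s$ from Lemma~\ref{lem:mix}. The resulting partition $\bPi$ of $\X$ satisfies $\E[B_{\bPi}(\theta)]\ge V_\X(\theta)-2\eta$ on $\Theta$.

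The light leaves make independent contributions to $B_{\bPi}(\theta)$. The contribution of $S$ lies in $[0,\Pr[S]]$, and $\sum_{S\text{ light}}\Pr[S]^2\le\eta^3$. By Hoeffding's inequality,
\[
\Pr\bigl[B_{\bPi}(\theta)<\E[B_{\bPi}(\theta)]-\eta\bigr]\le\exp(-2\eta^2/\eta^3)=e^{-2m}.
\]
Since $(m+1)e^{-2m}<1/100$, some outcome $\Pi$ has $B_\Pi\ge V_\X-3\eta$ on all of $\Theta$.

For any $\theta\in[0,1]$, let $\theta'$ be the largest grid point with $\theta'\le\theta$. As $B_\Pi$ is $1$-Lipschitz and $V_\X$ is nonincreasing,
\[
B_\Pi(\theta)\ge B_\Pi(\theta')-\eta\ge V_\X(\theta)-4\eta\ge V(\theta)-6\eta,
\]
where the last step is Lemma~\ref{lem:few}. By \eqref{eq:leafmeans} and Lemma~\ref{lem:reduce}, the predictor $p_\Pi$ is an $(\mL_b,\mC,12\eta)$-omnipredictor, and $12\eta\le\eps$.
\end{proof}

\begin{remark}\label{rem:lip}
If the hypotheses take values in $[-1,1]$, the same tree is an $(\mL_c,\mC,2\eps)$-omnipredictor. Indeed, a $1$-Lipschitz loss restricted to actions in $[-1,1]$ lies in $\mL_b$ after we subtract a function of $y$ and divide by $2$. A perfectly calibrated predictor incurs loss $\E[\min_t\ell(p(\x),t)]$, which can only decrease when the action set is enlarged to $\R$.
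\end{remark}

Neither the depth nor the number of tests in Theorem~\ref{thm:tree} can be improved by more than a constant factor.

\begin{theorem}\label{thm:omnilower}
Let $\x$ be uniform on $[0,1]$, let $\E[\y\mid\x]=\x$, and let $\mC=\{\ind{x>a}:a\in[0,1]\}$. Suppose that a randomized tree over $\mC$ is an $\eps$-omnipredictor for all the losses $\ell_\theta$, and that each tree in its support has depth at most $d$ and uses at most $K$ distinct hypotheses. Then $\min\{2^d,K+1\}\ge(24\eps)^{-1/2}$.
\end{theorem}

\begin{proof}
For all but countably many $\theta$ we have $\Pr[p(\x)=\theta]=0$, and then \eqref{eq:threshold} gives
\[
\E\bigl[(\x-\theta)(\ind{\x>\theta}-\ind{p(\x)>\theta})\bigr]\le\eps.
\]
Integrating over $\theta\in[0,1]$ yields $\frac12\E[(\x-p(\x))^2]\le\eps$. On the other hand, each fixed tree takes at most $L=\min\{2^d,K+1\}$ values, so it satisfies $\Pr[|\x-p(\x)|\le u]\le2Lu$. Therefore
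\[
\E[(\x-p(\x))^2]\ge\int_0^{1/(2L)}2u(1-2Lu)\,du=\frac1{12L^2}.\qedhere
\]
\end{proof}

\paragraph{On learning the tree.}
The construction can be carried out efficiently from samples. An \emph{ERM oracle} for a Boolean class $\mC$ takes points $x_i$ with real weights $a_i$ and returns a hypothesis $c\in\mC$ maximizing $\sum_ia_ic(x_i)$. We count oracle calls and hypothesis evaluations as unit-time operations.

\begin{theorem}\label{thm:learn}
Let $\mC$ be a Boolean class of VC dimension $v$. There is an algorithm that uses $O(v/\eps^2)+\poly(1/\eps)$ samples, $O(\eps^{-1/2})$ ERM calls and $\poly(v,1/\eps)$ time, with the following guarantee. With probability at least $9/10$, it outputs a deterministic tree of depth $O(\log(1/\eps))$ that is an $(\mL_b,\mC,\eps)$-omnipredictor and has $\ECE$ at most $\eps$.
\end{theorem}

\begin{proof}
It suffices to achieve error $O(\eta)$. Each of the three random events below fails with probability at most $1/100$.

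By uniform convergence for VC classes, a first sample of size $O((v+1)/\eta^2)$ estimates $\E[h(\x)]$ and $\E[h(\x)\y]$ to within $\eta$ for all tests $h$. Run the bisection of Lemma~\ref{lem:few} on its empirical distribution. No net is needed, because two ERM calls find an exact empirical maximizer $h_\theta$. After $O(\eta^{-1/2})$ calls we have a set $\mH_0$ for which $V_\X\ge V-O(\eta)$ under $\mD$.

Let $d=2r+s$ be the depth from the proof of Theorem~\ref{thm:tree}. At most $(2|\mH_0|)^d$ sets $S$ are defined by fixing the outcomes of at most $d$ tests in $\mH_0$. By Hoeffding's inequality, a second sample of size $O(4^d\eta^{-2}d\log m)=\poly(m)$ estimates $\Pr[S]$ and $\E[\y\ind{\x\in S}]$ to within $\eta2^{-d}$ for all of them. It therefore estimates $V_\X$, and $B_\Pi$ for every tree of depth at most $d$, to within $2\eta$.

Run the rest of the construction on the empirical distribution of the second sample. Only the minimax step is not explicit. For a light leaf $S$ of positive mass, define
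\[
\lambda_j(\Pi)=\frac{B_\Pi(\theta_j)-V_S(\theta_j)}{\Pr[S]}\in[-1,1].
\]
Run Hedge \cite{FS97} on the indices $j$ for $N=\lceil m^2\log m\rceil$ rounds. In round $i$, with current weights $w^i$, draw $\bPi_i$ from the search with weights $w^i$ and give Hedge the loss vector $\lambda(\bPi_i)$. Hedge has regret $O(\sqrt{N\log m})$ on every sequence, so for each $j$,
\[
\frac1N\sum_i\lambda_j(\bPi_i)\ge\frac1N\sum_i\langle w^i,\lambda(\bPi_i)\rangle-O(\eta).
\]
By \eqref{eq:response}, the right side has expectation at least $-O(\eta)$. Hence the tree from a uniformly random round satisfies the conclusion of Lemma~\ref{lem:mix} with error $O(\eta)\Pr[S]$. Do this independently at each light leaf. The concentration argument of Theorem~\ref{thm:tree} then applies, and its conclusion transfers to $\mD$ by the previous paragraph. So the resulting partition $\Pi$ has $B_\Pi\ge V-O(\eta)$, and $p_\Pi$ is an $(\mL_b,\mC,O(\eta))$-omnipredictor.

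Output the predictor $\widehat p$ that labels each leaf by its empirical mean, or by $0$ if it contains no sample point. The empirical residual of $\widehat p$ is zero on each of the at most $2^d$ leaves, so
\[
\ECE(\widehat p)\le\E|\widehat p(\x)-p_\Pi(\x)|=\sum_{S\in\Pi}\bigl|\E[\ind{\x\in S}(\y-\widehat p(\x))]\bigr|\le2\eta.
\]
A loss in $\mL_b$ is $1$-Lipschitz in its first argument, so best responding to $\widehat p$ in place of $p_\Pi$ costs at most $4\eta$.
\end{proof}

\section{Loss OI, Multiaccuracy and Deep Decision Trees}\label{sec:ma}

We turn to part 2 of Theorem~\ref{thm:main}. Let $\X=\{-1,1\}^n$, let $\mA=[-1,1]$, and let $\mC$ consist of the constants $\pm1$ and the signed coordinates $\pm x_i$. A decision tree over this class is an ordinary decision tree, so the following bound applies to any algorithm that reads the bits of its input. By Theorem~\ref{thm:tree}, an omnipredictor for the same class needs to read only $O(\log(1/\eps))$ bits, under every distribution.

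\begin{theorem}[cf.\ \cite{CCL18,DLLT23}]\label{thm:malower}
Let $0<\eps\le1/8$, and let $n$ be the largest odd integer with $n\le1/(64\eps^2)$. Let $\x$ be uniform and $\y=\ind{\sum_i\x_i>0}$. Suppose a randomized tree $p$ is $(\mC,\eps)$-multiaccurate, or is $(\{\ell\},\mC,\eps)$-loss OI for the loss $\ell(y,t)=|2y-1-t|/2$. Then $p$ reads at least $n/16=\Omega(\eps^{-2})$ coordinates on average.
\end{theorem}

\begin{proof}
In both cases, $|\E[\x_i(\y-p(\x))]|\le\eps$ for all $i$. For loss OI, this follows by subtracting the instances of \eqref{eq:oi} for $x_i$ and $-x_i$, since $\partial\ell(t)=-t$.

Let $\mathbf Z=\sum_i\x_i$. From $\E[\mathbf Z^2]=n$ and $\E[\mathbf Z^4]\le3n^2$, H\"older's inequality gives $\E|\mathbf Z|\ge\sqrt{n/3}$. Thus $\E[\y\mathbf Z]=\frac12\E|\mathbf Z|\ge\sqrt n/4$, and
\[
\E[p(\x)\mathbf Z]\ge\sqrt n/4-n\eps\ge\sqrt n/8.
\]
We bound the same quantity from above as in \cite{OS07}. Let $\mathbf Q$ be the number of distinct coordinates read, and let $\mathbf Z'$ be their sum. Each newly read coordinate is a uniform sign given the past, so $\E[\mathbf Z']=0$ and $\E[(\mathbf Z')^2]=\E[\mathbf Q]$. Given the tree and the leaf, the unread coordinates have mean zero. Hence
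\[
\E[p(\x)\mathbf Z]=\E[(p(\x)-1/2)\mathbf Z']\le\tfrac12\sqrt{\E[\mathbf Q]}.
\]
Comparing the two bounds gives $\E[\mathbf Q]\ge n/16$.
\end{proof}

The loss used here lies in $\mL_b$, so Theorems~\ref{thm:tree}, \ref{thm:omnilower} and~\ref{thm:malower} together prove Theorem~\ref{thm:main}.

\section{Omniprediction and Extreme Bias}\label{sec:bias}

In this section we prove Theorem~\ref{thm:bias}. The predictor of \cite{source} raises the prediction to $1$ on positive points and leaves it at $1/2$ on negative points. It then beats the benchmark at thresholds above $1/2$. We spend all of this surplus on raising the predictions at negative points. The amount available is given by the best risk of a test,
\[
R(\theta)=\inf_{h\in\mH(\mC)}\E[\ell_\theta(\y,h(\x))]=(1-\theta)\mu-V(\theta).
\]

\begin{theorem}\label{thm:formula}
Let $\mC$ be any class, let $\y=f(\x)$ for a Boolean function $f$, and suppose each point has mass at most $\tau$. Then some perfect omnipredictor $p$ for $\mC$ satisfies
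\[
\E[p(\x)]-\mu\ge\int_0^1\frac{R(\theta)}{\theta}\,d\theta-\tau.
\]
If $\mC=\mH(\mC)$, then $\E[p(\x)]-\mu$ is at most this integral for every perfect omnipredictor $p$.
\end{theorem}

\begin{proof}
For $\theta\in(0,1)$, let
\[
\rho(\theta)=\frac{R(\theta)}{\theta}=\inf_{h\in\mH(\mC)}\Bigl(\E[(1-\y)h(\x)]+\frac{1-\theta}{\theta}\E[\y(1-h(\x))]\Bigr).
\]
This function is nonincreasing, and taking $h=1$ shows that its values lie in $[0,1-\mu]$. Identify $\X$ with a Borel subset of $\R$, and let $F(x)=\Pr[\y=0,\ \x\le x]$. The jumps of $F$ have size at most $\tau$, so
\begin{equation}\label{eq:quantile}
u-\tau\le\Pr[\y=0,\ F(\x)\le u]\le u\qquad\text{for }0\le u\le1-\mu.
\end{equation}
With the convention $\sup\emptyset=0$, define
\[
p(x)=\begin{cases}1&\text{if }f(x)=1,\\ \sup\{\theta\in(0,1):F(x)\le\rho(\theta)\}&\text{if }f(x)=0.\end{cases}
\]
If $f(x)=0$ and $p(x)>\theta$, then $F(x)\le\rho(\theta)$. By \eqref{eq:quantile},
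\[
U(\ind{p>\theta},\theta)=(1-\theta)\mu-\theta\Pr[\y=0,\ p(\x)>\theta]\ge(1-\theta)\mu-R(\theta)=V(\theta).
\]
So $p$ is a perfect omnipredictor by Lemma~\ref{lem:reduce}. Also, $F(x)\le\rho(\theta)$ implies $p(x)\ge\theta$. Using \eqref{eq:quantile} again,
\[
\E[p(\x)]-\mu=\int_0^1\Pr[\y=0,\ p(\x)\ge\theta]\,d\theta\ge\int_0^1\rho(\theta)\,d\theta-\tau.
\]

For the converse, let $p$ be a perfect omnipredictor for $\mC=\mH(\mC)$. For almost every $\theta$, its expected $\ell_\theta$ loss is at least $\theta\Pr[\y=0,\ p(\x)>\theta]$ and at most $R(\theta)$. Dividing by $\theta$ and integrating gives $\E[p(\x)]-\mu\le\E[(1-\y)p(\x)]\le\int_0^1\rho$.
\end{proof}

In particular, a mildly hard function is enough for constant bias, with no omniprediction error at all.

\begin{corollary}\label{cor:mild}
In the setting of Theorem~\ref{thm:formula}, suppose every test disagrees with $f$ with probability at least $\delta$. Then some perfect omnipredictor $p$ for $\mC$ has $\EAE(p)\ge\delta\ln2-\tau$.
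\end{corollary}

\begin{proof}
We have $R(\theta)\ge\delta\min\{\theta,1-\theta\}$, and $\int_0^1\min\{1,(1-\theta)/\theta\}\,d\theta=\ln2$.
\end{proof}

For general label distributions, we bound the bias by integrating a tail bound, as in the classical maximal inequalities. Let $\varphi(u)=u\ln(1/u)$ for $u\in(0,1]$, and let $\varphi(u)=0$ for $u=0$ and for $u>1$.

\begin{lemma}\label{lem:upper}
If $0,1\in\mC$ and $p$ is an $(\mL_c,\mC,\alpha)$-omnipredictor, then
\[
\EAE(p)\le\alpha+\max\{\varphi(\mu+\alpha),\ \varphi(1-\mu+\alpha)\}.
\]
\end{lemma}

\begin{proof}
Compare $p$ with the hypothesis $0$ under $\ell_\theta$. For almost every $\theta$, equation \eqref{eq:threshold} gives $U(\ind{p>\theta},\theta)\ge-\alpha$, and hence $\theta\Pr[p(\x)>\theta]\le\mu+\alpha$. Therefore
\[
\E[p(\x)]\le\int_0^1\min\Bigl\{1,\frac{\mu+\alpha}{\theta}\Bigr\}\,d\theta\le\mu+\alpha+\varphi(\mu+\alpha).
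\]
Comparing with the hypothesis $1$ gives $(1-\theta)\Pr[p(\x)\le\theta]\le1-\mu+\alpha$. The same integration yields $1-\E[p(\x)]\le1-\mu+\alpha+\varphi(1-\mu+\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
For part 1, taking $c=1$ in \eqref{eq:hard} gives $|\mu-1/2|\le\eps$. Replacing $(\y,p)$ by $(1-\y,1-p)$ if necessary, we may assume that $\mu\in[1/4,1/2]$.

Apply Theorem~\ref{thm:formula} to the class of all constant functions. For this class $R(\theta)=\min\{\theta(1-\mu),(1-\theta)\mu\}$, so
\begin{equation}\label{eq:constants}
\int_0^1\frac{R(\theta)}\theta\,d\theta=\mu(1-\mu)+\mu\int_\mu^1\frac{1-\theta}{\theta}\,d\theta=\varphi(\mu).
\end{equation}
The function $\varphi$ is concave on $[0,1]$ and $\varphi(1/4)=\varphi(1/2)=(\ln2)/2$. We thus obtain a predictor $p$ with $\EAE(p)\ge(\ln2)/2-\tau$ that does at least as well as every constant action under every loss.

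It remains to compare constants with $\mC$. Let $c\in\mC$, $\ell\in\mL_c$ and $\bar c=\E[c(\x)]$. By Jensen's inequality and the Lipschitz condition,
\[
\E[\ell(\y,c(\x))]\ge\E\bigl[\ell(\y,\E[c(\x)\mid\y])\bigr]\ge\E[\ell(\y,\bar c)]-\E\bigl|\E[c(\x)\mid\y]-\bar c\bigr|.
\]
Since $\y$ is binary, the last expectation equals $2|\E[c(\x)(\y-\mu)]|$. This is at most $2(\eps+|\mu-1/2|)\le4\eps$, which proves part 1.

Part 2 follows from Lemma~\ref{lem:upper}. The maximum of $\varphi$ is $1/e$, and $\varphi(u)\le\varphi(1/2)+O(|u-1/2|)$ for all $u\ge0$.
\end{proof}

\begin{remark}\label{rem:tight}
Let $\mC$ be the class of constants. If $\x$ is atomless and $f$ has mean $1/e$, then \eqref{eq:constants} gives a perfect omnipredictor with bias $1/e$, so that constant is sharp. If instead $\x$ is uniform on $\{0,1\}$ and $f(x)=x$, then \eqref{eq:hard} holds with $\eps=0$, and the losses $\ell_\theta$ force every $(\mL_c,\mC,0)$-omnipredictor to satisfy $p(0)\le1/2\le p(1)$. Its bias is then at most $1/4$. Hence the constant of \cite{source} cannot be improved without some bound on the mass of individual points.
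\end{remark}

\paragraph{AI usage.} The proofs and the text of this paper were produced by an AI model.

\end{document}
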